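\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Heterogeneous Differential Privacy, One Item at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heterogeneous differential privacy lets each item of a profile carry its own privacy level. The Stretching Mechanism of Alaggan, Gambs and Kermarrec achieves it by shrinking every item, evaluating the query, and adding Laplacian noise. Each shrinking factor is chosen as if no other item were shrunk, so one has to show that the factors still work when used together. The original proof does this through a chain of five auxiliary statements on nested domains and monotonicity of sensitivities. In this paper, we replace the chain by one observation: a profile in which the other items have been shrunk is just another profile. All that remains is the classical one-line comparison of two Laplace densities, which we include unchanged. The same observation turns the protection of the privacy vector into a consequence of the main theorem, with a sharper bound.
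\end{abstract}

\section{Introduction}

People do not attach the same importance to all of their data. A user may be indifferent about the films she has watched and anxious about the medical pages she has read, and another user may feel the opposite. Differential privacy \cite{DMNS06} treats all these items alike. Its heterogeneous variant \cite{GR11,DFI12,AGK15} instead bounds the privacy loss of item $i$ by $\varepsilon v_i$, for a weight $v_i$ that may vary from one item to the next.

The main result of Alaggan, Gambs and Kermarrec \cite{AGK15} is that their \emph{Stretching Mechanism} provides this guarantee for every query of finite sensitivity on a domain closed under shrinking coordinates.\footnote{All numbering and comparisons refer to the arXiv version of \cite{AGK15}. We have not compared our argument with the appendix of the journal version.} The result comes in two halves. Their Theorem~1 says that the mechanism is private \emph{if} the stretched query has small sensitivity to each item. Their Lemma~1 says that the shrinking factors, which are computed separately for each item, do produce such a query. The first half is the usual analysis of Laplacian noise. The second is the part specific to stretching, and it rests on four further statements.

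In this paper, we prove the whole result directly from the definitions, in a few lines and under the same hypotheses. The saving lies entirely in the second half. The first half, taken alone, is a single use of the triangle inequality, and we do not claim to shorten it. We then deduce that the mechanism hides the weights \cite[Theorem~2]{AGK15}, without a second computation on densities.

Section~\ref{sec:background} fixes the notation. Section~\ref{sec:hdp} states the two theorems and explains why they hold, and Section~\ref{sec:practice} applies them to the scalar product. Section~\ref{sec:related} compares the argument with earlier ones, and Section~\ref{sec:conclusion} concludes. The complete proofs, which use no outside result, form the Appendix.

\section{Background}
\label{sec:background}

This section recalls sensitivity and Laplacian noise (Section~\ref{sec:dp}), followed by the matrices and domains on which the mechanism operates (Section~\ref{sec:prelim}).

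\subsection{Differential Privacy}
\label{sec:dp}

A \emph{profile} is an element of a fixed set $D\subseteq\mathbb R^n$, and its coordinates are called \emph{items}.

\begin{definition}[Neighboring profiles]
We write $\vec d\sim_i\vec d'$ when $\vec d$ and $\vec d'$ both belong to $D$ and agree outside coordinate $i$.
\end{definition}

\begin{definition}[Modular and global sensitivity \cite{DMNS06,DFI12}]
For $g:D\to\mathbb R$, put
\begin{equation}
S_i(g)=\sup_{\vec d\sim_i\vec d'}\lvert g(\vec d)-g(\vec d')\rvert
\qquad\text{and}\qquad S(g)=\max_i S_i(g)\enspace.
\end{equation}
\end{definition}

Throughout, we fix $\varepsilon>0$ and a function $f:D\to\mathbb R$ with $0<S(f)<\infty$.\footnote{If $S(f)=0$ there is nothing to prove. In the domains considered below, any profile can be brought to $\vec 0$ one coordinate at a time, so $f$ is then constant.} The noise $N$ has the Laplace density
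\begin{equation}
h(x)=\frac1{2\sigma}\exp(-\lvert x\rvert/\sigma)\enspace,\qquad \sigma=S(f)/\varepsilon\enspace.
\end{equation}

\subsection{Preliminaries}
\label{sec:prelim}

\begin{definition}[Shrinkage matrix and semi-balanced set \cite{AGK15}]
A shrinkage matrix is a diagonal matrix with entries in $[0,1]$. A set is semi-balanced when every shrinkage matrix maps it into itself.
\end{definition}

As in \cite{AGK15}, the domain $D$ is assumed to be semi-balanced. A shrinkage matrix $W=\diag(w_1,\dots,w_n)$ splits as $W=W_iW_{-i}$, where
\begin{align}
W_i&=\diag(1,\dots,1,w_i,1,\dots,1)\enspace,\\
W_{-i}&=\diag(w_1,\dots,w_{i-1},1,w_{i+1},\dots,w_n)\enspace.
\end{align}
Thus $W_i$ shrinks item $i$ alone, and $W_{-i}$ shrinks all the others.

\section{Heterogeneous Differential Privacy}
\label{sec:hdp}

We first recall the notion of heterogeneous differential privacy (HDP) in Section~\ref{sec:defs}. We then show that stretching protects the profile in Section~\ref{sec:profile}, and that it protects the weights in Section~\ref{sec:weights}.

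\subsection{Definitions}
\label{sec:defs}

A \emph{privacy vector} is an element $\vec v$ of $[0,1]^n$, in which a smaller weight asks for stronger protection. Following \cite{AGK15}, we write $\Pr[\mathcal M(\vec d)=t]$ for the density of $\mathcal M(\vec d)$ at $t$. Each inequality between densities below integrates to the same inequality for every measurable set of outputs.

\begin{definition}[$(\varepsilon,\vec v)$-differential privacy \cite{AGK15}]
A mechanism $\mathcal M$ on $D$ is $(\varepsilon,\vec v)$-differentially private when
\begin{equation}
\Pr[\mathcal M(\vec d)=t]\leqslant\exp(\varepsilon v_i)\Pr[\mathcal M(\vec d')=t]
\end{equation}
for every item $i$, every pair $\vec d\sim_i\vec d'$ and every $t\in\mathbb R$.
\end{definition}

\subsection{The Stretching Mechanism}

\subsubsection{Protecting the Profile}
\label{sec:profile}

Given a shrinkage matrix $W$, denoted $T(\vec v)$ in \cite{AGK15}, the Stretching Mechanism releases
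\begin{equation}
\hat f_W(\vec d)=f(W\vec d)+N\enspace.
\end{equation}

The reason for its privacy is the following. The owner of item $i$ picks $w_i$ so as to be protected \emph{whatever the other items are}. When the other owners shrink their items, they submit values that they could have held in the first place. The choice of $w_i$ has already allowed for those values.

\begin{theorem}[Stretching achieves HDP]
\label{thm:main}
Let $\vec v$ be a privacy vector and $W$ a shrinkage matrix. Suppose that each item $i$ satisfies at least one of
\begin{equation}
\text{\textup{(a)}}\quad S_i(f\circ W)\leqslant v_iS(f)\enspace,
\qquad
\text{\textup{(b)}}\quad S_i(f\circ W_i)\leqslant v_iS(f)\enspace.
\end{equation}
Then $\hat f_W$ is $(\varepsilon,\vec v)$-differentially private.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:main}.
\end{proof}

With (a) for all items, this is \cite[Theorem~1]{AGK15}. With (b) for all items, it is that theorem combined with \cite[Lemma~1]{AGK15}, which is the guarantee for the mechanism as actually constructed.

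\subsubsection{Choosing the Shrinkage Matrix}
\label{sec:choosing}

Condition (b) involves no factor other than $w_i$, and $w_i=0$ always satisfies it. Each owner can therefore choose a factor alone. The construction in \cite{AGK15} takes the largest $w_i\in[0,1]$ satisfying (b). Theorem~\ref{thm:main} covers every admissible factor, which is useful because a largest one need not exist. For instance, if $D=[0,1]$, $f$ is the indicator of $[1/2,1]$ and $v_1=1/2$, the admissible factors form the interval $[0,1/2)$.

\begin{remark}[Neither linearity nor monotonicity is used]
\label{rem:general}
The proof needs only that $W=W_i\circ W_{-i}$ and that $W_{-i}$ preserves the relation $\sim_i$. It therefore remains valid when multiplication by $w_k$ is replaced, for each $k$, by any transformation of the $k$-th coordinate that keeps profiles in $D$. Clipping is an example.
\end{remark}

\subsubsection{Protecting the Privacy Vector}
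\label{sec:weights}

A weight may itself reveal something about its item. Here the same reasoning applies to the owner of item $i$: using a smaller factor has the same effect as holding a smaller item. A change of weight is thus a change of profile, which Theorem~\ref{thm:main} already covers.

\begin{theorem}[Protecting an item together with its weight]
\label{thm:weights}
Let $W$ and $W'$ be shrinkage matrices whose diagonals agree outside coordinate $i$. Suppose that they satisfy the hypothesis of Theorem~\ref{thm:main} for $\vec v$ and $\vec v'$ respectively. Then for all $\vec d\sim_i\vec d'$ and all $t\in\mathbb R$,
\begin{equation}
\label{eq:weights}
\Pr[\hat f_W(\vec d)=t]\leqslant
\exp\bigl(\varepsilon\max(v_i,v_i')\bigr)\Pr[\hat f_{W'}(\vec d')=t]\enspace.
\end{equation}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:weights}.
\end{proof}

When each factor depends only on its own weight, privacy vectors that agree outside $i$ give matrices of this kind. Taking $\vec d'=\vec d$ and bounding the maximum by $1$ then recovers \cite[Theorem~2]{AGK15}. That weaker bound needs no sensitivity hypothesis, since every shrinkage matrix preserves $\sim_i$ and hence satisfies (a) with weight $1$.

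\section{HDP in Practice}
\label{sec:practice}

The clustering application of \cite{AGK15} releases the scalar product of two binary profiles. Consider $f(\vec x,\vec y)=\sum_{j=1}^m x_jy_j$ on the semi-balanced set $[0,1]^{2m}$, which contains all binary inputs. Each item occurs in one term, multiplied by a number ranging over $[0,1]$. Hence $S(f)=1$ and $S_i(f\circ W_i)=w_i$, so (b) reads $w_i\leqslant v_i$. Both theorems therefore apply to $W=\diag(\vec v)$.

This example also shows that \eqref{eq:weights} cannot be improved. Let item $i$ be $x_1$, with $v_i\geqslant v_i'$, and give $y_1$ the value $1$ and the weight $1$. Take $x_1=1$ in $\vec d$ and $x_1=0$ in $\vec d'$. The two densities have centers $v_i$ apart, and their ratio at $t=f(W\vec d)$ equals $\exp(\varepsilon v_i)$.

\section{Related Work}
\label{sec:related}

The closest work is that of Alaggan, Gambs and Kermarrec \cite{AGK15}, to whom the mechanism and the content of Theorem~\ref{thm:main} are due. Theirs is the only earlier proof we know that covers condition (b) for an arbitrary query. It shows in turn that a maximum grows with its domain (Proposition~1), that shrunken domains are nested (Lemma~4), that the global sensitivity is monotone in $\vec w$ (Lemma~5), that the modular sensitivities are monotone as well (Corollary~1), and that (b) implies (a) (Lemma~1). The densities are compared last. As written, the argument for Corollary~1 treats only an item of largest modular sensitivity, whereas Lemma~1 needs every item. The corollary is nevertheless true, but our proof does not require it. Products of shrinkage matrices already appear in their Lemmas~4 and~5. The difference is that we apply one factorization to a pair of neighbors, so that no domains or optimization problems have to be compared.

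The principle behind this step is familiar: a transformation that maps neighbors to neighbors can be placed in front of a private mechanism at no cost. It underlies the stable transformations of McSherry \cite{McS09}, their weighted version by Proserpio, Goldberg and McSherry \cite{PGM14}, and the per-row transformations of \cite[Lemma~13.2]{PSI16}. Our contribution is to notice that using it once for each item, with the transformation $W_{-i}$, is all that stretching requires.

The comparison of Laplace densities is due to Dwork, McSherry, Nissim and Smith \cite{DMNS06}. Its per-item form is stated by Dandekar, Fawaz and Ioannidis \cite[Lemma~1]{DFI12}, who also rescale the items of a linear query. It reappears in the work of Cummings and Durfee \cite[Proposition~7.3]{CD20} and, for affine estimators, of Chaudhuri, Miagkov and Courtade \cite[Lemma~12]{CMC25}. These statements correspond to case (a). For linear queries on a product domain the items do not interact, so the passage from (b) to (a) does not arise. Cummings and Durfee do handle arbitrary queries, but through a different mechanism, in which the query is rebuilt recursively.

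Finally, Chaudhuri and Courtade \cite{CC25} study the joint protection of a record and its privacy demand, in a model in which records are added or removed. Theorem~\ref{thm:weights} is a guarantee in the same spirit for replacement. Cyffers and Ziani \cite{CZ26} record a folklore argument, attributed to Nissim, Vadhan and Xiao, showing that one cannot usefully require the \emph{smaller} of the two budgets in such a replacement. This is consistent with the larger one appearing in \eqref{eq:weights}.

\section{Conclusion}
\label{sec:conclusion}

We have derived both privacy guarantees of the Stretching Mechanism from the triangle inequality and the fact that a partly shrunk profile is still a profile. The argument concerns privacy only, and leaves the distortion of the mechanism as it was. Since Remark~\ref{rem:general} allows nonlinear transformations of each item, it would be interesting to determine which ones distort a given query least.

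\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Fix $\vec d\sim_i\vec d'$, and let $\mu=f(W\vec d)$ and $\mu'=f(W\vec d')$. These are the values of $f\circ W$ at $\vec d$ and $\vec d'$. They are also the values of $f\circ W_i$ at $W_{-i}\vec d$ and $W_{-i}\vec d'$, two vectors that agree outside $i$ and lie in the semi-balanced set $D$. Either of (a) and (b) therefore gives $\lvert\mu-\mu'\rvert\leqslant v_iS(f)=\varepsilon v_i\sigma$. By the triangle inequality, the output densities at any $t$ satisfy
\[
\frac{h(t-\mu)}{h(t-\mu')}
=\exp\Bigl(\frac{\lvert t-\mu'\rvert-\lvert t-\mu\rvert}{\sigma}\Bigr)
\leqslant\exp(\varepsilon v_i)\enspace.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weights}}
\label{app:weights}

\begin{proof}
We bound the ratio of the two densities in both directions, so by symmetry we may assume that $w_i'=cw_i$ with $c\in[0,1]$. Let $\vec d''$ be $\vec d'$ with its $i$-th coordinate multiplied by $c$. Since $D$ is semi-balanced, $\vec d\sim_i\vec d''$. Moreover $W'\vec d'=W\vec d''$, so $\hat f_{W'}(\vec d')$ and $\hat f_W(\vec d'')$ have the same density. By Theorem~\ref{thm:main}, applied to $\vec d$ and $\vec d''$ in both orders, this density and that of $\hat f_W(\vec d)$ are within a factor $\exp(\varepsilon v_i)\leqslant\exp(\varepsilon\max(v_i,v_i'))$ of each other.
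\end{proof}

\end{document}
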